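\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\prs}{{\Pr}^*}
\newcommand{\bphi}{\overline{\Phi}}
\newcommand{\dbeta}{\mathrm{Beta}}
\newcommand{\ii}{\mathrm{i}}

\title{Bootstrap $t$ weights that work at every sample size and level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In small samples, the coverage and length of a weighted bootstrap $t$ interval
for the mean depend strongly on the weights. This article finds all IID positive
weights for which that interval is comparable to Student's, uniformly over
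sample sizes $n\ge2$ and arbitrarily high confidence levels. We ask that the
ratio of the two lengths be bounded in probability and that widening by a
constant factor guarantee coverage. Both properties hold if and only if the
weights behave like a $\chi^2_{(1)}$ variable at zero and at infinity. None of
the weights compared by \citet{owen} qualify. A mixture of two scaled
chi-squared distributions does, and it also has the moments needed for second
order accuracy. For such weights we prove a nonasymptotic second order bound: a
limit with nominal miss probability $\alpha$ has guaranteed coverage once it is
widened by the factor $1+C\min(1,\log(1/\alpha)/n)$. The bound needs six moments
and a bound on the density. One constant $C$ serves for all $n\ge2$, all levels
and all log-concave distributions.
\end{abstract}

\section{Introduction}

The bootstrap $t$ of \citet{efron} tends to cover a mean well in small samples,
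but its intervals can be very long or infinite. \citet{owen} replaces its
multinomial counts by IID positive weights. In his simulations, weights that are
seldom near zero under-cover, weights with an atom at zero give long intervals,
and $\dbeta(1/2,3/2)$ weights make a good compromise. The standard theory does
not separate these cases. By \citet{hallmammen}, second order accuracy depends
on just three moments of the weights, and weights that share those moments
perform very differently. Owen points out that small samples are both where the
choice matters most and where theory has the least to say.

We study the choice of weights without sending $n$ to infinity. Whether a sample
is small depends on the nominal miss probability $\alpha$. Student's quantile is
close to the Gaussian one when $\log(1/\alpha)/n$ is small, and it grows like
$\alpha^{-1/(n-1)}$ when that ratio is large. We therefore look for statements
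that hold for all $n$ and $\alpha$ at once. We call the weights \emph{safe} if
one fixed widening of the interval guarantees its coverage, and \emph{short} if
its length stays within a fixed multiple of Student's.

The first main result is that weights $v$ are both safe and short if and only if
\begin{align}\label{eq:tails}
\Pr(v\le s)\asymp \sqrt{s}\quad (s\to0)\qquad\text{and}\qquad
-\log\Pr(v>s)\asymp s\quad (s\to\infty).
\end{align}
The first condition supports Owen's suggestion that small weights are what make
the bootstrap $t$ cover, and it singles out the exponent $1/2$ of his beta
weights. The second shows that occasional large weights are needed too. No
bounded weight distribution is both safe and short, and neither is any other in
his study. The tradeoff that he observes is thus unavoidable for those weights.
It is not unavoidable for the method. The mixture
\begin{align}\label{eq:mix}
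v\sim\begin{cases}\chi^2_{(1)}/2,&\text{with probability }2/3,\\
\chi^2_{(16)}/8,&\text{with probability }1/3,\end{cases}
\end{align}
satisfies~\eqref{eq:tails} and has mean, variance and skewness equal to one.

The second main result bounds the price of removing under-coverage. For weights
like~\eqref{eq:mix}, widening by $1+C\min(1,\log(1/\alpha)/n)$ is enough. At a
fixed level this moves the endpoints by $O_p(n^{-3/2})$, so the guarantee does
not disturb their second order behavior. Without any widening, the miss
probability is at most $\alpha\exp(C\log^2(1/\alpha)/n)$. These bounds hold at
every $n\ge2$ and for arbitrarily small $\alpha$, even though the data may have
only six moments. We do not evaluate the constants.

Section~\ref{sec:notation} gives the notation. Section~\ref{sec:char} presents
the characterization and applies it to specific weights.
Section~\ref{sec:second} has the second order bound, and Section~\ref{sec:disc}
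has conclusions and limitations. The longer proofs are in
Appendix~\ref{sec:proofs}. Appendix~\ref{sec:lit} describes earlier work and the
ideas borrowed from it.

\section{Background and notation}\label{sec:notation}

The data $x_1,\dots,x_n$ are IID from $F$, which has mean $\mu$ and variance
$\sigma^2\in(0,\infty)$. The residuals are $e_i=x_i-\bar x$, and
$\hat\sigma^2=n^{-1}\sum_ie_i^2$. The weights $v_1,\dots,v_n$ are IID, strictly
positive and independent of the data. With $V=\sum_iv_i$ and $w_i=v_i/V$, let
$$
\hat\mu^*=\sum_iw_ix_i,\quad \hat\sigma^{*2}=\sum_iw_i(x_i-\hat\mu^*)^2,\quad
\tau=\frac{\bar x-\mu}{\hat\sigma}\quad\text{and}\quad
\tau^*=\frac{\hat\mu^*-\bar x}{\hat\sigma^*}.
$$
Then $\sqrt n\,\tau^*$ is the weighted bootstrap $t$ statistic. We write $\prs$
for probability given the data.

Throughout, $\alpha\le0.1$ is the nominal probability of a miss on one side, and
$\ell=\log(1/\alpha)$. A central 95\% interval has $\alpha=0.025$. Let
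$\hat q=\inf\{t:\prs(\tau^*>t)\le\alpha\}$. The lower confidence limit, widened
by a factor $W\ge1$, is
$$\bar x-W\hat\sigma\hat q.$$
It exceeds $\mu$ exactly when $\tau>W\hat q$. The usual method has $W=1$. The
upper limit comes from applying the same rule to $-x_1,\dots,-x_n$. Our classes
of distributions are closed under reflection, so we only treat the lower limit.

Student's limit replaces $\hat q$ by the upper $\alpha$ quantile $q$ of $\tau$
for Gaussian data. Lemma~\ref{lem:student} shows that $q\asymp\omega$, where
$\omega=(\alpha^{-2/(n-1)}-1)^{1/2}$. For any fixed $b>0$,
\begin{align}\label{eq:omega}
\omega\asymp\sqrt{\ell/n}\ \text{ when }\ell\le bn,\qquad\text{and}\qquad
\omega\asymp\alpha^{-1/(n-1)}\ \text{ when }\ell\ge bn.
\end{align}
Here $\asymp$ means that the ratio lies between two positive constants.

By \citet{bs}, a coverage guarantee requires some restriction on $F$. Let
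$\cf_M$ contain the distributions for which $(x-\mu)/\sigma$ has a density $f$
with
$$(1+|y|)f(y)\le M\quad\text{for all }y.$$
Let $\cg_M$ contain the members of $\cf_M$ with $\e((x-\mu)^6)\le M\sigma^6$.
Standardized log-concave densities have a common exponential envelope, so a
single $\cg_M$ contains all of them. For large enough $M$, the class $\cf_M$
contains all five continuous test cases of \citet{owen}, and $\cg_M$ contains
all of them except $t_{(4)}$.

The weights are \emph{safe} on a class $\cf$ if there are $W<\infty$ and
$\alpha_0>0$ with
$$\Pr(\tau>W\hat q)\le\alpha\quad\text{for all }F\in\cf,\ n\ge2,\ \alpha\le\alpha_0.$$
They are \emph{short} on $\cf$ if there is $\alpha_0>0$ such that, for each
$\epsilon>0$, some $C<\infty$ gives
$$\Pr(\hat q>Cq)\le\epsilon\quad\text{for all }F\in\cf,\ n\ge2,\ \alpha\le\alpha_0.$$
Unless we say otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive
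and depend only on $M$ and the weight distribution. They may change from line to
line.

\section{Weights that are safe and short}\label{sec:char}

\subsection{The characterization}

\begin{theorem}\label{thm:char}
For IID positive weights, the following are equivalent.
\begin{compactenum}[\quad(i)]
\item The weights are safe and short on the Gaussian distributions.
\item The weights are safe and short on $\cf_M$ for every $M$.
\item The weights satisfy both conditions in~\eqref{eq:tails}.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofchar}.
\end{proof}

The two conditions have a simple source. Student's tail is roughly
$t^{-(n-1)}$ for large $t$. To get $\tau^*>t$, one observation must carry about
$t^2$ times the weight of all the others together. This happens if the other
$n-1$ weights are below $t^{-2}$ and that one weight is above $n$.
Under~\eqref{eq:tails}, the first event has probability about $t^{-(n-1)}$. The
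second has probability $e^{-O(n)}$, which changes the quantile by only a constant
factor.

Safety comes from a bound that involves no assumption about $F$.

\begin{theorem}\label{thm:path}
Let the weights satisfy~\eqref{eq:tails}. Put
$k_4=\max\{3,\e((v-\e v)^4)/\var(v)^2\}$ and $\alpha_0=\min(0.1,\,0.39/k_4)$.
There is $c>0$ such that $\hat q\ge cq$ for every $n\ge2$, every
$\alpha\le\alpha_0$ and every data set whose values are not all equal.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofpath}.
\end{proof}

The bootstrap interval therefore always contains a fixed fraction of Student's
interval, whatever outliers or ties the data have.

\subsection{Weights in current use}

The next result shows how the conditions fail for some familiar weights.

\begin{proposition}\label{prop:fixed}
Let the data be Gaussian.
\begin{compactenum}[\quad(a)]
\item Suppose that $\Pr(v\le s)\asymp s^a$ as $s\to0$ for some $a>0$, and that
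$v$ has all positive moments. Then for each fixed $n\ge2$,
$\Pr(\tau>\hat q)\asymp\alpha^{1/(2a)}$ as $\alpha\to0$, with constants that
depend on $n$.
\item For $\dbeta(1/2,3/2)$ weights, if $\Pr(\tau>W\hat q)\le\alpha$ for all
small $\alpha$ at sample size $n$, then $W\ge c\sqrt n$.
\end{compactenum}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:prooffixed}.
\end{proof}

The exponential weights of \citet{rubin} thus miss with probability of order
$\sqrt\alpha$ at every $n$. Owen's power weights have $a=\sqrt2-1$, so they
over-cover at high levels. His beta weights get the order $\alpha$ right, with a
constant that deteriorates as $n$ grows.

Table~\ref{tab:weights} lists the outcomes. Apart from the beta weights, each
failure can be seen at $n=2$, where $q\sim1/(\pi\alpha)$ and $\tau^*$ is
distributed as
\begin{align}\label{eq:two}
\frac12\Bigl(\sqrt{v_1/v_2}-\sqrt{v_2/v_1}\Bigr).
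\end{align}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Weights & $\Pr(v\le s)$ near $0$ & Upper tail & Outcome\\
\midrule
Poisson, double-or-nothing & atom & too light & infinite at $n=2$\\
Power & $\asymp s^{\sqrt2-1}$ & bounded & not short\\
$\dbeta(1/2,3/2)$ & $\asymp s^{1/2}$ & bounded & not safe\\
Exponential & $\asymp s$ & exponential & not safe\\
Lognormal & below every power & too heavy & not safe\\
Mammen & $0$ & bounded & not safe\\
Mixture~\eqref{eq:mix} & $\asymp s^{1/2}$ & exponential & safe and short\\
\bottomrule
\end{tabular}
\caption{\label{tab:weights}The IID weights of \citet{owen} and the new mixture.
Multinomial and half-sampling weights are not IID. They also give infinite
intervals at $n=2$.}
\end{table}

\subsection{A chi-squared mixture}

Weights from $\chi^2_{(1)}$ itself satisfy~\eqref{eq:tails}, but their variance
is $2$, which makes the interval too long by a factor of $\sqrt2$ for large $n$.
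The mixture corrects the moments and keeps the tails.

\begin{proposition}\label{prop:mix}
The weights~\eqref{eq:mix} have a density, satisfy~\eqref{eq:tails}, and have
$\e(v)=1$, $\e(v^2)=2$ and $\e(v^3)=5$. For them, $\alpha_0=0.1$ in
Theorem~\ref{thm:path}.
\end{proposition}
\begin{proof}
The first four moments of $\chi^2_{(1)}/2$ are $1/2$, $3/4$, $15/8$ and
$105/16$. Those of $\chi^2_{(16)}/8$ are $2$, $9/2$, $45/4$ and $495/16$. The
mixture therefore has moments $1$, $2$, $5$ and $235/16$, and $k_4=59/16<3.9$.
The first component dominates both tails, giving
$\Pr(v\le s)\sim4\sqrt s/(3\sqrt\pi)$ and $-\log\Pr(v>s)\sim s$.
\end{proof}

At $n=2$ we can compute the constant. Suppose that $\Pr(v\le s)\sim k\sqrt s$
and $\e(\sqrt v)<\infty$. Dominated convergence in~\eqref{eq:two} gives
$\prs(\tau^*>t)\sim k\,\e(\sqrt v)/(2t)$, so
$\hat q/q\to\pi k\,\e(\sqrt v)/2$ as $\alpha\to0$. For the beta weights this
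limit is $8/(3\pi)\doteq0.849$. That agrees with the ratio
$10.78/12.71\doteq0.848$ that Owen finds for 95\% intervals. For the mixture the
limit is about $0.993$.

\section{Second order coverage at every sample size}\label{sec:second}

When the weights also have the right three moments, the widening factor can be
taken close to one as soon as $\ell/n$ is small.

\begin{theorem}\label{thm:second}
Let the weights have a density, satisfy~\eqref{eq:tails}, and have $\e(v)=1$,
$\e(v^2)=2$ and $\e(v^3)=5$. Let $\alpha_0$ be as in Theorem~\ref{thm:path}. For
each $M$ there is $C<\infty$ such that, for all $F\in\cg_M$, all $n\ge2$ and all
$\alpha\le\alpha_0$,
\begin{align}\label{eq:guarantee}
\Pr(\tau>W\hat q)\le\alpha\qquad\text{when}\quad W=1+C\min(\ell/n,1),
\end{align}
and
\begin{align}\label{eq:relative}
\Pr(\tau>\hat q)\le\alpha\exp\bigl(C\min(\ell^2/n,\,n)\bigr).
\end{align}
\end{theorem}
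\begin{proof}
See Appendix~\ref{sec:proofsecond}.
\end{proof}

Equation~\eqref{eq:guarantee} gives a genuine confidence interval on $\cg_M$. It
is location and scale equivariant and always has finite length. By
Theorem~\ref{thm:char}, that length is comparable to Student's at every $n$ and
$\alpha$.

For fixed $\alpha$, equation~\eqref{eq:relative} bounds the under-coverage by
$O(1/n)$, the rate in \citet{hall}. It also shows that the unwidened limit
misses with probability at most $\alpha(1+o(1))$ whenever $\ell=o(\sqrt n)$.
\citet{liushao} reach that range for the multinomial bootstrap $t$ by assuming
light tails, or else by truncating data that have six moments. Here no
truncation is needed.

\section{Discussion}\label{sec:disc}

The theorems give the following guidance on weights.
\begin{compactenum}[a)]
\item Three moments of the weights govern second order coverage when $\ell/n$ is
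small. The two tails govern coverage and length when $\ell/n$ is large. The
requirements are compatible.
\item Among weights with all moments and a power singularity at the origin, only
the exponent $1/2$ gives a miss probability of the nominal order at fixed $n$.
\item Bounded weights cannot be both safe and short, however they behave near
zero.
\item The mixture~\eqref{eq:mix} meets all of these requirements and is as easy
to sample as beta weights are.
\end{compactenum}

\smallskip
There are four limitations. First, the constant in Theorem~\ref{thm:second} is
not evaluated, and the proof would give a large value. The theorem determines a
sufficient order of widening, not a number to use at $n=10$. Second, we report
no simulations. The defect of the beta weights in
Proposition~\ref{prop:fixed} appears at very high levels and does not contradict
their good results at 95\%. Third, length is controlled in probability, which is
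weaker than the mean square criterion that Owen uses. Fourth, only
Theorem~\ref{thm:path} applies to discrete data. A discrete sample is constant
with positive probability, and no widening repairs an interval of length zero.

\appendix
\section{Proofs}\label{sec:proofs}

We take $\mu=0$ and $\sigma=1$. Rescaling the weights does not change $\tau^*$,
so we take $\e(v)=1$ whenever this mean is finite. Then~\eqref{eq:tails} says
that for some $A\ge1$,
$$
\sqrt s/A\le\Pr(v\le s)\le A\sqrt s\quad(0<s\le1),\qquad
e^{-As}/A\le\Pr(v>s)\le Ae^{-s/A}\quad(s\ge0).
$$
The increasing map $t\mapsto t/\sqrt{1+t^2}$ sends $\tau$ and $\tau^*$ to
$$
\rho=\frac{\sum_ix_i}{\sqrt{n\sum_ix_i^2}}\qquad\text{and}\qquad
\rho^*=\frac{\sum_iv_ie_i}{\sqrt{V\sum_iv_ie_i^2}}.
$$
We write $\psi(u)=\min(u^2,|u|)$, $\bphi=1-\Phi$ and $\varphi=\Phi'$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:geom}
(a) Let $e_1=\max_ie_i>0$ and $d_j=1-e_j/e_1$. Then $d_j\ge0$, $\sum_jd_j=n$ and
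$\sum_jd_j^2=n(1+\hat\sigma^2/e_1^2)$. If $t\ge1$ and
$\sum_{j\ge2}v_jd_j^2\le v_1/(4t^2)$, then $\tau^*\ge t$.

(b) Let numbers $y_j$ have mean $m$ and standard deviation $s$ under probability
weights $w_j$. If $m>ts$ and $t\ge2$, then some $y_i>0$ satisfies
$\sum_jw_j(y_j/y_i-1)^2<8/t^2$.
\end{lemma}
\begin{proof}
The identities in (a) follow from $\sum_je_j=0$. The assumed inequality gives
$\sum_jw_j(e_j-e_1)^2\le e_1^2/(4t^2)$. Hence $\hat\sigma^*\le e_1/(2t)$ and
$\hat\mu^*-\bar x\ge e_1/2$. For (b), the $y_i$ nearest to $m$ has
$|y_i-m|\le s$. Thus $y_i\ge m/2$ and
$\sum_jw_j(y_j-y_i)^2\le2s^2<8y_i^2/t^2$.
\end{proof}

\begin{lemma}\label{lem:student}
For $n\ge2$ and $\alpha\le0.1$ we have $c\omega\le q\le\omega$. If $F\in\cf_M$,
then $\Pr(\tau>t)\le(C/t)^{n-1}$ for all $t>0$, and $\Pr(\tau>Cq)\le\alpha$.
\end{lemma}
\begin{proof}
For Gaussian data, $1/(1+\tau^2)\sim\dbeta((n-1)/2,1/2)$. This is stochastically
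larger than $\dbeta((n-1)/2,1)$, so $q\le\omega$. Also, $\tau$ is distributed as
$G/\chi_{(n-1)}$ with $G$ standard Gaussian and independent of the denominator.
Therefore $\Pr(\tau>t)\ge\bphi(t\sqrt{2n})/2$, and for $t\ge1$,
$$\Pr(\tau>t)\ge\bphi(\sqrt n)\Pr(|G|<1/t)^{n-1}\ge(c/t)^{n-1}.$$
With~\eqref{eq:omega}, these two bounds give $q\ge c\omega$.

Now let $F\in\cf_M$ and $t\ge2$. If $\tau>t$, then by Lemma~\ref{lem:geom}(b)
some $x_i>0$ has $\sum_jt^2(x_j/x_i-1)^2/8<n$. For $y>0$ the density is at most
$2M/y$ on $[y/2,\infty)$, so
$$\e\exp\bigl(-t^2(x_1/y-1)^2/8\bigr)\le e^{-t^2/32}+2M\sqrt{8\pi}/t\le C/t.$$
Markov's inequality given $x_i$ yields $\Pr(\tau>t)\le ne^n(C/t)^{n-1}$.
Enlarging $C$ gives the stated bound for all $t>0$. It implies the last claim
when $\ell\ge bn$, for any fixed $b>0$.

For $\ell<bn$, let $N$ count the $|x_i|$ that exceed $m=\sqrt{n/\ell}$. We have
$\e(N)\le\ell$ and $|\e(x_1;|x_1|\le m)|\le1/m$. By Bernstein's inequality, each
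of
$$N\le C\ell\qquad\text{and}\qquad\sum_ix_i1\{|x_i|\le m\}\le C\sqrt{n\ell}$$
fails with probability at most $\alpha/3$. Because $f\le M$, we have
$\sum_ix_i^2\ge cn$ except with probability $e^{-cn}$, which is below $\alpha/3$
for small $b$. By Cauchy--Schwarz, the $N$ large values contribute at most
$\sqrt{N/n}$ to $\rho$. Hence $\rho\le C\sqrt{\ell/n}$ with probability at least
$1-\alpha$. For small $b$ this bound is below $1/2$, and then
$\tau\le2C\sqrt{\ell/n}$.
\end{proof}

\begin{lemma}\label{lem:H}
For distinct data, let $H=\max_i|e_i|\prod_{j\ne i}|x_j-x_i|^{-1/(n-1)}$.
\begin{compactenum}[\quad(a)]
\item $H$ is bounded in probability, uniformly over $n\ge2$ and $F\in\cf_M$.
\item Under~\eqref{eq:tails}, $\prs(\tau^*>t)\le(CH/t)^{n-1}$ for $t\ge2$.
\item If $\Pr(v\le s)\le As^a$ for all $s>0$, then for all $t$ above a threshold
that depends on the data,
$$\prs(\tau^*>t)\le(CH/t)^{2a(n-1)}\,\e\bigl((v/n)^{a(n-1)}\bigr).$$
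\end{compactenum}
\end{lemma}
\begin{proof}
Within distance $m=(1+|y|)/2$ of $y$, the density is at most $M/m$. Hence
$\e(|x_1-y|^{-1/2})\le C(1+|y|)^{-1/2}$. Define $H'$ like $H$, with $1+|x_i|$ in
place of $|e_i|$. Conditioning on $x_i$ gives $\e(H'^{(n-1)/2})\le nC^{n-1}$, so
$\Pr(H'>s)\le(2C/\sqrt s)^{n-1}$. Part (a) follows because
$H\le(1+|\bar x|)H'$.

Put $s_{ij}=t^2(e_j/e_i-1)^2/8$, so that
$\prod_{j\ne i}s_{ij}^{-1/2}\le(\sqrt8H/t)^{n-1}$. If $\tau^*>t\ge2$, then
Lemma~\ref{lem:geom}(b) gives an index $i$ with
\begin{align}\label{eq:local}
e_i>0\qquad\text{and}\qquad\sum_jv_j(s_{ij}-1)<0.
\end{align}
The bound $\Pr(v\le s)\le As^a$ implies $\e(e^{-\theta v})\le C\theta^{-a}$ for
$\theta>0$. Under~\eqref{eq:tails} it follows that
$\e(e^{-v(s-1)/(2A)})\le C\min(1,s^{-1/2})$ for all $s\ge0$. Applying Markov's
inequality to~\eqref{eq:local} and summing over $i$ proves (b).

For (c), take $t$ so large that $s_{ij}\ge2$ whenever $j\ne i$.
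Then~\eqref{eq:local} implies $\sum_{j\ne i}v_js_{ij}/2<v_i$. Given $v_i$, the
exponential Markov inequality with $\theta=n/v_i$ bounds the probability of this
event by $e^n\prod_{j\ne i}C(2v_i/(ns_{ij}))^a$. We then average over $v_i$ and
sum over $i$.
\end{proof}

The last lemma is a version of Cram\'er's expansion. We include the proof
because we need a remainder that is uniform in the coefficients.

\begin{lemma}\label{lem:cramer}
Let $\xi_j$ be independent with mean $0$ and variance $1$. Suppose that
$\e(\xi_j^4)\le B$ and
\begin{align}\label{eq:cf}
|\e(e^{\ii s\xi_j})|\le1-\min(s^2,1)/B\quad\text{for all real }s.
\end{align}
Let $S=\sum_ja_j\xi_j$ with $\sum_ja_j^2=1$. Put $\bar a=\max_j|a_j|$,
$L=\sum_ja_j^4$ and $\Gamma=\e(S^3)$. The following hold with constants that
depend only on $B$.
\begin{compactenum}[\quad(a)]
\item $\Pr(S\le y)=\Phi(y)-\Gamma(y^2-1)\varphi(y)/6+O(L)$, uniformly in $y$.
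\item If $r\ge1/2$, $r\bar a\le c$ and $\e(\xi_j^4e^{2r\bar a|\xi_j|})\le B$ for
all $j$, then
$$\Pr(S>r)=\bphi\bigl(r-\Gamma(r^2-1)/6\bigr)\,e^{O(r^4L)}.$$
\end{compactenum}
\end{lemma}
\begin{proof}
We have $\bar a^4\le L\le\bar a^2$ and $\Gamma^2\le CL$. For $|s|\le c/\bar a$,
a Taylor expansion of $\log\e(e^{\ii sS})$ gives
$$\bigl|\e(e^{\ii sS})-e^{-s^2/2}(1-\ii\Gamma s^3/6)\bigr|\le CL(s^4+s^6)e^{-s^2/4}.$$
For larger $|s|$, condition~\eqref{eq:cf} gives
$|\e(e^{\ii sS})|\le\exp(-c^2/(B\bar a^2))$. Esseen's smoothing inequality with
cutoff $\bar a^{-4}$ now proves (a), since the larger frequencies and the cutoff
contribute $O(\bar a^4)$.

For (b), let $\Lambda(\theta)=\log\e(e^{\theta S})$ for $0\le\theta\le2r$.
Tilting by $e^{\theta S}$ keeps the $\xi_j$ independent, with fourth moments at
most $B$. It changes their first two moments, and their distributions in total
variation, by $O(r\bar a)$. For small $c$, the standardized tilted variables
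therefore satisfy the conditions of (a) with a larger $B$. Here~\eqref{eq:cf}
follows from a Taylor expansion for small $s$ and from the total variation bound
otherwise.

Because $\Lambda^{(4)}=O(L)$, the equation $\Lambda'(\theta)=r$ has a solution
$\theta=r-\Gamma r^2/2+O(r^3L)$. Let $\sigma_\theta$ and $\Gamma_\theta$ be the
standard deviation and skewness of $S$ under this tilt. Then
$$
\theta\sigma_\theta=r+O(r^3L),\quad\Gamma_\theta=\Gamma+O(rL),\quad
\Lambda(\theta)-\theta r=-\frac{r^2}2+\frac{\Gamma r^3}6+O(r^4L).
$$
Applying (a) under the tilt and integrating by parts gives
$$
\Pr(S>r)=e^{\Lambda(\theta)-\theta r}
\bigl(I_0(\theta\sigma_\theta)+\Gamma_\theta I_3(\theta\sigma_\theta)/6+O(L)\bigr),
$$
where
\begin{align*}
I_0(r)&=\int_0^\infty e^{-ry}\varphi(y)\,\mathrm{d}y=e^{r^2/2}\bphi(r)\asymp1/r,\\
I_3(r)&=\int_0^\infty e^{-ry}(y^3-3y)\varphi(y)\,\mathrm{d}y=(r^2-1)\varphi(0)-r^3I_0(r).
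\end{align*}
Both integrals are $O(1/r)$ and have derivatives that are $O(1/r^2)$. Taking
logarithms,
$$\log\Pr(S>r)=\log\bphi(r)+\frac{\Gamma(r^2-1)\varphi(r)}{6\bphi(r)}+O(r^4L).$$
This is equivalent to (b), because $|(\log\bphi)''|\le1$ and $\Gamma^2\le CL$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{sec:proofpath}

Label the data so that $e_1=\max_ie_i>0$. We give three lower bounds for the
bootstrap tail.

\paragraph{The far tail.}
Let $t\ge1$. By Lemma~\ref{lem:geom}(a), $\tau^*\ge t$ if $v_1\ge n$ and
$v_j\le(2t(1+d_j))^{-2}$ for all $j\ge2$. Since $\prod_j(1+d_j)\le e^n$,
\begin{align}\label{eq:far}
\prs(\tau^*\ge t)\ge\frac{e^{-An}}A\prod_{j\ge2}\frac1{2At(1+d_j)}\ge(c/t)^{n-1}.
\end{align}

\paragraph{The middle range.}
We show that for all $k$ above some constant $k_0$,
\begin{align}\label{eq:middle}
\prs\bigl(\rho^*\ge c\sqrt{k/(n+k)}\,\bigr)\ge e^{-Ck}.
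\end{align}
Let $u_i=be_i$, with $b>0$ as large as possible subject to $u_1\le1$ and
$\sum_{i\ge2}\psi(u_i)\le k$. One of these constraints is tight, so
$ku_1+\sum_{i\ge2}\psi(u_i)\ge k$. Define a new product distribution $Q$ for the
weights as follows.
\begin{compactitem}
\item Condition $v_1$ to lie in $[k+1,Bk]$. For a large enough constant $B$,
this event has probability at least $e^{-Ck}$.
\item If $u_i<-1$, condition on $v_i\le1/(2u_i^2)$. This event has probability
at least $1/(\sqrt2A|u_i|)\ge e^{-C|u_i|}$.
\item For the other $i\ge2$, multiply the distribution of $v_i$ by
$1+u_i(1\{v_i>1\}-\Pr(v>1))$. The mean becomes $1+\delta u_i$ with
$\delta=\e((v-1)_+)>0$, and the relative entropy is at most $u_i^2$.
\end{compactitem}
The relative entropy of $Q$ with respect to $\prs$ is at most $Ck$. Under $Q$,
$$
\sum_iv_iu_i=\sum_i(v_i-1)u_i\ge ku_1+\min(\delta,1/2)\sum_{i\ge2}\psi(u_i)+Y,
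$$
where $Y$ is the centered sum over the third group and has variance at most
$Ck$. Also $\e_Q(\sum_iv_iu_i^2)\le Ck$ and $\e_Q(V)\le C(n+k)$. By the
inequalities of Chebyshev and Markov, the event $\mathcal E$
in~\eqref{eq:middle} has $Q(\mathcal E)\ge1/2$ for $k\ge k_0$. The relative
entropy is at least $Q(\mathcal E)\log(1/\prs(\mathcal E))-\log2$,
and~\eqref{eq:middle} follows.

\paragraph{Ordinary levels.}
Let $Y$ now be $\sum_iv_ie_i$ scaled to have variance one. It has mean zero and
$\e(Y^4)\le k_4$. For any $\epsilon>0$, two uses of H\"older's inequality give
$$\frac1{2\sqrt{k_4}}\le\e(Y_+)\le\epsilon+k_4^{1/4}\,\prs(Y>\epsilon)^{3/4}.$$
Since $2^{-4/3}>0.395$, a small $\epsilon$ gives $\prs(Y>\epsilon)\ge0.395/k_4$.
Markov's inequality for $V$ and $\sum_iv_ie_i^2$ then yields
$\prs(\rho^*\ge c/\sqrt n)>\alpha_0$.

\smallskip
The last bound handles bounded $\ell$. For larger $\ell$ we
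use~\eqref{eq:middle} with $k=\ell/(2C)$. Together they give
$\hat q\ge c\sqrt{\ell/(n+\ell)}$ for all $\alpha\le\alpha_0$. When $\ell/n$
exceeds a large constant, \eqref{eq:far} gives
$\hat q\ge c\alpha^{-1/(n-1)}$. The theorem follows from~\eqref{eq:omega} and
$q\le\omega$.\qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{sec:proofchar}

Clearly (ii) implies (i).

\paragraph{(iii) implies (ii).}
Safety follows from Theorem~\ref{thm:path} and Lemma~\ref{lem:student}, with the
same $\alpha_0$. For shortness, fix $\epsilon>0$ and let constants depend on it.
Lemma~\ref{lem:H}(b) gives $\hat q\le2+CH\alpha^{-1/(n-1)}$. With
Lemma~\ref{lem:H}(a), this covers $\ell\ge bn$ for any fixed $b>0$.

Now let $\ell<bn$ with $b$ small, so that $n$ is large. Since $f\le M$, there is
a constant $B$ such that with probability at least $1-\epsilon$, both
$\hat\sigma\le B$ and at least half of the $|e_i|$ exceed $1/B$. Fix such data.
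Call $i$ large if $|e_i|>\hat\sigma\sqrt{n/\ell}$. At most $\ell$ indices are
large, and their residuals sum to at most $\hat\sigma\sqrt{n\ell}$ in absolute
value. The other residuals have the opposite sum. By Bernstein's inequality for
subexponential variables, each of
$$
\sum_{i\text{ not large}}v_ie_i\le C\sqrt{n\ell},\qquad
\sum_{i\text{ large}}v_i\le C\ell,\qquad V\ge\frac n2,\qquad
\sum_iv_ie_i^2\ge\frac n{4B^2}
$$
fails with bootstrap probability at most $\alpha/4$. By Cauchy--Schwarz, the
large indices contribute at most $(\sum_{i\text{ large}}v_i/V)^{1/2}$ to
$\rho^*$. Hence $\rho^*\le C\sqrt{\ell/n}\le1/2$ with bootstrap probability at
least $1-\alpha$, and $\hat q\le2C\sqrt{\ell/n}$.

\paragraph{(i) implies (iii).}
For Gaussian data, $\tau$ is independent of the standardized residuals and hence
of $\hat q$. Let $q'$ be Student's quantile at $3\alpha$. Then
$\Pr(\tau>W\hat q)\ge3\alpha\Pr(W\hat q\le q')$, and $q'\ge c\omega$ for
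$\alpha\le1/30$. For such $\alpha$,
\begin{align}\label{eq:need}
\Pr(\tau>W\hat q)\le\alpha\quad\text{implies}\quad\Pr(\hat q\ge c\omega/W)\ge2/3.
\end{align}
Shortness gives $\Pr(\hat q\le C\omega)\ge1/2$ for all $n$ and all small
$\alpha$.

We first bound the upper tail of $v$ from above. Let $n=4$ and let $m$ be a
median of $v$. Each $d_j\le4$, so Lemma~\ref{lem:geom}(a) gives
$\prs(\tau^*\ge t)\ge\Pr(v\ge192mt^2)/8$ for all data and $t\ge1$. Some data set
has $\hat q\le C\alpha^{-1/3}$. Hence $\Pr(v>s)=O(s^{-3/2})$, and we may take
$\e(v)=1$.

Next let $n$ be large and $\alpha=e^{-n}$. Since
$\Pr(\max_ie_i\ge\hat\sigma)\to1$, some data set has both $\hat q\le C$ and
$\sum_jd_j^2\le2n$. For it, $\sum_{j\ge2}v_jd_j^2\le4n$ with probability at
least $1/2$. Lemma~\ref{lem:geom}(a) with $t=C+1$ gives
$\Pr(v\ge16t^2n)\le2e^{-n}$. Thus $\Pr(v>s)\le Ae^{-s/A}$ for some $A$.

For the behavior at zero, take $n=2$, where $\hat q$ is not random. Safety and
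shortness give $\hat q\asymp1/\alpha$. By~\eqref{eq:two},
$\e(G(sv))\asymp\sqrt s$ as $s\to0$, where $G(s)=\Pr(v\le s)$. Since
$\e(G(sv))\ge G(s)\Pr(v\ge1)$, we get $G(s)\le C\sqrt s$ for all $s$. Then
$$c\sqrt s\le\e(G(sv))\le G(Bs)+C\sqrt s\,\e(\sqrt v;v>B),$$
and taking $B$ large proves the matching lower bound on $G$.

It remains to bound the upper tail from below. Fix $n$, let $p=(n-1)/2$, and
write $\|v\|_p=\e(v^p)^{1/p}$. Lemma~\ref{lem:H}(c) with $a=1/2$ shows that
almost surely
$$\limsup_{\alpha\to0}\hat q/\omega\le CH(\|v\|_p/n)^{1/2}.$$
By~\eqref{eq:need}, the left side is at least $c/W$ with probability at least
$2/3$. By Lemma~\ref{lem:H}(a), $H\le C$ with probability at least $1/2$. These
events intersect, so
\begin{align}\label{eq:moment}
W^2\|v\|_p\ge cn.
\end{align}
The exponential upper bound gives $\|v\|_{2p}\le Cn$. By the Paley--Zygmund
inequality,
$$\Pr(v>\|v\|_p/2)\ge(1-2^{-p})^2(\|v\|_p/\|v\|_{2p})^{2p}\ge e^{-Cn}.$$
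Thus $\Pr(v>cn)\ge e^{-Cn}$ for all $n\ge2$, which completes~\eqref{eq:tails}.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{sec:prooffixed}

In (a), constants may depend on $n$. Let $m$ be a median of $v$. By
Lemma~\ref{lem:geom}(a), $\tau^*\ge t$ if $v_1\ge m$ and the other weights are
at most $m/(4n^3t^2)$. Hence $\hat q^{\,n-1}\ge c\alpha^{-1/(2a)}$ for all data
and small $\alpha$. By Lemma~\ref{lem:H}(c),
$\hat q^{\,n-1}\le C\alpha^{-1/(2a)}$ with probability at least $1/2$ for small
$\alpha$. The claim follows because $\tau$ is independent of $\hat q$ and
$\Pr(\tau>t)\asymp t^{-(n-1)}$.

The derivation of~\eqref{eq:moment} used only $\Pr(v\le s)\le C\sqrt s$ and
coverage at the given $n$ for small $\alpha$. The beta weights are bounded, so
(b) follows.\qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{sec:proofsecond}

Let $\bphi(z)=\alpha$, so that $z>1$ and $z^2\asymp\ell$. Put
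$$\lambda=z/\sqrt n,\qquad\eta=n\lambda^4=\lambda^2z^2,\qquad\gamma=\e(x_1^3).$$
If $\lambda$ exceeds any fixed $\lambda_0>0$, both claims follow from
Theorem~\ref{thm:path}, Lemma~\ref{lem:student} and~\eqref{eq:omega}. We may
therefore assume that $\lambda\le\lambda_0$, with $\lambda_0$ chosen last.

For $0\le J\le1/\lambda$, call the event $\tau>(1+J\lambda^2)\hat q$ a miss. We
will prove that
\begin{align}\label{eq:goal}
\Pr(\text{miss})\le\alpha e^{-(J/8-C)\eta}+\frac\alpha2\min(C\eta,1),
\end{align}
with $C$ independent of $J$. Taking $J=0$ gives~\eqref{eq:relative}. Taking
$J=16C$ makes the right side at most $\alpha$, because
$1-e^{-y}\ge\min(y,1)/2$. That gives~\eqref{eq:guarantee}, since $\hat q>0$ and
further widening only helps.

\paragraph{Step 1: a remainder term.}
Let $u_i=\lambda x_i$. Call $i$ small if $|u_i|\le\epsilon$ and large otherwise.
The constant $\epsilon\le1/4$ depends only on the weights and is chosen in
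Step~3. Let $N$ be the number of large indices, and put
$$
S_j=\sum_{i\text{ small}}u_i^j,\qquad U_j=\sum_{i\text{ large}}|u_i|^j,\qquad
\zeta=S_2/z^2-1.
$$
We will compare a miss to a large value of $Z$, with an error of order $D$,
where
$$
Z=S_1-(S_2-z^2)/2\qquad\text{and}\qquad
D=\eta+N+S_4+|S_3-\gamma\lambda z^2|+z^2\psi(\zeta).
$$
With $\tilde u_i=u_i1\{|u_i|\le\epsilon\}$, the variable $Z$ is the sum of the
bounded IID terms $\tilde u_i-(\tilde u_i^2-\lambda^2)/2$. The first four
moments of $\tilde u_i$ are
\begin{align}\label{eq:umoments}
O(\lambda^4),\qquad\lambda^2+O(\lambda^4),\qquad
\gamma\lambda^3+O(\lambda^4),\qquad O(\lambda^4).
\end{align}

Let $Q$ be the distribution of the data tilted by $e^Z$. The $x_i$ remain IID
under $Q$. Each has density ratio $1+O(|\tilde u_i|+\lambda^2)$, and that ratio
is bounded above and below. Under either $\Pr$ or $Q$, the means of $S_2$ and
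$S_3$ are therefore $z^2(1+O(\lambda))$ and $\gamma\lambda z^2+O(\eta)$.

Split the indices into two halves, $h=1,2$. Let $N_h$ and $S_{j,h}$ be the parts
of $N$ and $S_j$ from half $h$. Let $Y_{j,h}$ be $S_{j,h}$ minus its mean under
the distribution in use. Since $\psi(y+y')\le4\psi(y)+4\psi(y')$ and
$z^2\psi(y/z^2)\le\psi(y)$,
\begin{align}\label{eq:split}
D\le C\max(D_1,D_2),\quad\text{where}\quad
D_h=\eta+N_h+S_{4,h}+|Y_{3,h}|+\psi(Y_{2,h}).
\end{align}
We claim that for each fixed $\theta>0$, under either distribution,
\begin{align}\label{eq:mgf}
\e(e^{\theta D_h})\le e^{C_\theta\eta}.
\end{align}
By H\"older's inequality we may treat the terms of $D_h$ separately. First,
$N_h+S_{4,h}$ is a sum of bounded nonnegative IID terms with mean
$O(\lambda^4)$, which gives the bound for it. Second, $Y_{2,h}$ is a centered
sum of bounded terms with total variance $O(\eta)$, and
$e^{\theta\psi(y)}\le\cosh(\theta'y)$ for some $\theta'$. Third, $Y_{3,h}$ is a
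centered sum of bounded terms whose total variance is $O(n\lambda^6)$ by the
sixth moment assumption. As $n\lambda^6=\eta^2/z^2\le\min(\eta,\eta^2)$,
Cauchy--Schwarz gives
$$
\e(e^{\theta|Y_{3,h}|})\le1+\theta\,\e(Y_{3,h}^2)^{1/2}\,
\e(e^{2\theta|Y_{3,h}|})^{1/2}\le1+C\eta e^{C\eta}\le e^{2C\eta}.
$$
This proves~\eqref{eq:mgf}.

Let $\delta>0$ be a small constant, also chosen in Step~3. Apply Markov's
inequality to $e^{4D/\delta}-1$, using~\eqref{eq:split} and~\eqref{eq:mgf}. For
small $\lambda_0$ we have $C\eta\le z^2$, and $\alpha\ge e^{-2z^2}$. Therefore
\begin{align}\label{eq:bad}
\Pr(D>\delta z^2)\le\frac{e^{C\eta}-1}{e^{4z^2}-1}\le\frac\alpha2\min(C\eta,1).
\end{align}

\paragraph{Step 2: what a miss implies about the data.}
In Steps 2 to 4 we show that a miss with $D\le\delta z^2$ implies
\begin{align}\label{eq:linear}
Z>b-CD,\qquad\text{where}\quad b=z^2-\gamma\lambda(2z^2+1)/6+J\eta/8.
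\end{align}
Consider such a miss. For small $\delta$ we have $|\zeta|\le1/2$. If
$S_1>3z^2$, then $Z>2z^2\ge b$ and there is nothing to prove. So let
$S_1\le3z^2$.

By Theorem~\ref{thm:path}, a miss has $\rho\ge c_0\lambda$ for a constant
$c_0>0$. Thus $S_1+U_1\ge c_0z\sqrt{S_2+U_2}$. Also
$U_1\le\sqrt{NU_2}\le\sqrt\delta\,z\sqrt{U_2}$. If $\sqrt\delta\le c_0/2$, it
follows that
\begin{align}\label{eq:outliers}
0<S_1\le3z^2,\qquad S_2+U_2\le Cz^2,\qquad U_1\le C\sqrt\delta\,z^2,\qquad
|\bar u|\le C\lambda^2,
\end{align}
with $C$ independent of $\delta$. Put $R=D+U_1$. Then $R\le C\sqrt\delta\,z^2$,
and each of $\lambda^2$, $\zeta^2$ and $\lambda|\zeta|$ is at most $R/z^2$.

\paragraph{Step 3: a lower bound for the bootstrap quantile.}
Keep these data fixed. For a large constant $K$, define
$$\beta=1-\gamma\lambda(2+z^{-2})/6-KR/z^2.$$
We show that $\prs(\rho^*\ge\beta\lambda)>\alpha$. The constants in this step do
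not depend on $K$ or $\delta$, provided that $K\lambda\le1$ and that $KR/z^2$ is
below a small constant. We can therefore choose $K$ first and then take $\delta$
and $\lambda_0$ small enough to meet those provisos. In particular,
$3/4\le\beta\le5/4$.

Let $y_i=u_i-\bar u$ and $g_i=y_i-\beta(\lambda^2+y_i^2)/2$. By the AM--GM
inequality,
$$\lambda\Bigl(V\sum_iv_iy_i^2\Bigr)^{1/2}\le\frac12\sum_iv_i(\lambda^2+y_i^2).$$
Hence $\sum_iv_ig_i\ge0$ implies $\rho^*\ge\beta\lambda$.

Small weights remove the large observations. By~\eqref{eq:tails}, the event that
$v_i\le\min(1,y_i^{-2})$ for every large $i$ has probability at least
$e^{-C(N+U_1)}\ge e^{-CR}$. On that event, $v_ig_i\ge-3$ for every large $i$. By
independence,
\begin{align}\label{eq:delete}
\prs(\rho^*\ge\beta\lambda)\ge e^{-CR}\,\prs\Bigl(\sum_{i\text{ small}}v_ig_i>3N\Bigr).
\end{align}

The $y_i$ sum to zero over all $i$. Using this and~\eqref{eq:outliers}, their
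first four power sums over the small indices are
$$O(R),\qquad z^2(1+\zeta)+O(R),\qquad\gamma\lambda z^2+O(R),\qquad O(R).$$
Consequently the sums $m_j=\sum_{i\text{ small}}g_i^j$ satisfy
\begin{align*}
m_1&=-\beta z^2(1+\zeta/2)+O(R),&m_2&=z^2(1+\zeta-\beta\gamma\lambda)+O(R),\\
m_3&=\gamma\lambda z^2+O(R),&m_4&=O(R).
\end{align*}
We apply Lemma~\ref{lem:cramer}(b) to the last probability in~\eqref{eq:delete},
with $\xi_i=v_i-1$, $a_i=g_i/\sqrt{m_2}$ and
\begin{align*}
r=\frac{3N-m_1}{\sqrt{m_2}}
&=z\Bigl(\beta+\frac{\beta^2\gamma\lambda}2\Bigr)+O(R/z)\\
&=z+\frac{\gamma\lambda(z^2-1)}{6z}-\frac{KR}z+O(R/z).
\end{align*}
Condition~\eqref{eq:cf} holds because $v$ has a density. We have
$z/2\le r\le2z$, $m_2\ge z^2/4$ and $|g_i|\le3\epsilon$ for small $i$, so
$r\bar a\le12\epsilon$. Since $v$ has an exponential moment, we can fix
$\epsilon$ so that the remaining conditions of the lemma hold.

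The weights have skewness one, so
$\Gamma=m_3/m_2^{3/2}=\gamma\lambda/z+O(R/z^3)$. Also $r^4L=O(R)$. The terms in
$\gamma$ now cancel:
$$r-\Gamma(r^2-1)/6=z-KR/z+O(R/z).$$
For $0\le y\le z/2$ we have $\bphi(z-y)\ge\alpha e^{zy/2}$. The right side
of~\eqref{eq:delete} is therefore at least $\alpha e^{(K/2-C)R}$, which exceeds
$\alpha$ for large $K$. From here on, constants may depend on $K$ and $\delta$.

\paragraph{Step 4: linearizing the miss.}
Step~3 shows that $\hat q/\sqrt{1+\hat q^2}\ge\beta\lambda$. The map
$t\mapsto t/\sqrt{1+t^2}$ is increasing and has slope at least $1/2$ on
$[0,1/2]$. A miss therefore has $\rho>\beta'\lambda$, where
$\beta'=\beta+J\lambda^2/4$. Using $S_2+U_2\le Cz^2$,
$$
S_1+U_1>\beta'z\sqrt{S_2+U_2}\ge\beta'z^2(1+\zeta/2-\zeta^2)+cU_2.
$$
Subtracting $z^2\zeta/2+U_1$ gives
\begin{align*}
Z&>z^2+(\beta'-1)z^2(1+\zeta/2)-2D-U_1+cU_2\\
&\ge b-CD-(CU_1-cU_2).
\end{align*}
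The function $C|u|-cu^2$ is bounded above, so $CU_1-cU_2\le C'N\le C'D$. This
proves~\eqref{eq:linear}. The sizes of the large observations have dropped out,
which is why $F$ needs no exponential moment.

\paragraph{Step 5: the probability of the linear event.}
The standardized terms of $Z$ have bounded fourth moments under both $\Pr$ and
$Q$. They also satisfy~\eqref{eq:cf}. Indeed, the part of their distribution
that comes from $|x_i|\le2$ has mass at least $c$, a bounded density and bounded
support. For any such measure, the integral of $1-\cos(sy-\phi)$ is at least
$c\min(s^2,1)$, uniformly in the phase $\phi$.

By~\eqref{eq:umoments}, the first three cumulants of $Z$ under $\Pr$ are
$O(\eta)$, $z^2(1-\gamma\lambda)+O(\eta)$ and $\gamma\lambda z^2+O(\eta)$. We
apply Lemma~\ref{lem:cramer}(b) with $a_i=n^{-1/2}$ and
$r=(b-\e(Z))/\var(Z)^{1/2}$. Here $r\bar a=O(\lambda)$, the variables
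$r\bar a|\xi_i|$ are bounded, and $r^4L=O(\eta)$. The same cancellation as in
Step~3 gives
$$r-\Gamma(r^2-1)/6=z+J\eta/(8z)+O(\eta/z).$$
Since $\log\bphi$ is concave and $z\le\varphi(z)/\bphi(z)\le2z$,
\begin{align}\label{eq:main}
\Pr(Z>b)\le\alpha e^{-(J/8-C)\eta}.
\end{align}

It remains to bound the probability that $b-CD<Z\le b$. From
$e^{u-u^2/2}=1+u-u^3/3+O(u^4)$ and~\eqref{eq:umoments},
$$
\e(e^{Z-b})=\exp\bigl(-z^2/2+\gamma\lambda/6-J\eta/8+O(\eta)\bigr)
\le Cz\alpha e^{-(J/8-C)\eta}.
$$
By~\eqref{eq:split} with centering under $Q$, the event is contained in the
union of $\mathcal E_h=\{b-\Delta_h<Z\le b\}$ for $h=1,2$, where
$\Delta_h=CD_h\ge\eta$.

Condition on the data in half $h$, which fixes $\Delta_h$. Under $Q$, the other
half of $Z$ has standard deviation at least $cz$. By Lemma~\ref{lem:cramer}(a),
the conditional probability of $\mathcal E_h$ is at most $C(\Delta_h/z+1/n)$.
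This is at most $2C\Delta_h/z$, because $\Delta_h\ge z^4/n$. Changing measure
and using~\eqref{eq:mgf} with $ye^y\le e^{2y}-1$,
$$
\Pr(\mathcal E_h)\le\e(e^{Z-b})\,\frac Cz\,\e_Q(\Delta_he^{\Delta_h})
\le C\alpha e^{-(J/8-C)\eta}(e^{C\eta}-1).
$$
Finally, $1+C(e^{C\eta}-1)\le e^{C^2\eta}$ for $C\ge1$. Adding the two bounds
to~\eqref{eq:main} therefore gives
$\Pr(Z>b-CD)\le\alpha e^{-(J/8-C')\eta}$. Together with~\eqref{eq:bad}
and~\eqref{eq:linear}, this proves~\eqref{eq:goal}.\qed

\section{Literature on nonasymptotic coverage}\label{sec:lit}

The weighted bootstrap $t$ used here, and the idea of making the weight density
singular at zero, come from \citet{owen}. His results for general fixed $n$
concern finiteness of the bootstrap second moment. The three moment conditions
are those of \citet{hallmammen}. \citet{barbe} survey weighted bootstraps,
including their large deviations. \citet{halljing} give uniform bounds on the
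absolute coverage error of Edgeworth-corrected intervals.

Relative errors of the multinomial bootstrap $t$ are studied by \citet{jfr},
\citet{dhj} and \citet{liushao}. These are the closest predecessors
of~\eqref{eq:relative}. They let $n\to\infty$ and restrict how fast $\alpha$ may
shrink. They control the error in both directions, while we bound only
under-coverage. At the other extreme, \citet{hotelling} and \citet{zholud} find
the tail $t^{-(n-1)}$ of Student's statistic at fixed $n$ for non-Gaussian data.
We know of no earlier characterization like Theorem~\ref{thm:char}, and no second
order coverage bound for a bootstrap $t$ that holds for all $n$ and arbitrarily
small $\alpha$.

Other intervals have finite sample guarantees, often with explicit constants.
\citet{arlot} and \citet{ms} give nonasymptotic bounds for unstudentized weighted
bootstraps under conditions such as symmetry or boundedness. For data with known
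bounds, \citet{vt} prove the validity of Gaffke's modification of the Bayesian
bootstrap, and \citet{ming} prove its efficiency. \citet{dgg} assume a known
kurtosis bound, and \citet{rmt} assume a known sub-Gaussian or moment bound. The
efficiency results in those papers are first order.

Several tools in Appendix~\ref{sec:proofs} are borrowed. Subgaussian bounds like
the one in Lemma~\ref{lem:student} are due to \citet{ggm}.
Lemma~\ref{lem:cramer} uses the classical methods in \citet{petrov}. The AM--GM
linearization in Step~3 is from \citet{shao}. Bounding a nonlinear remainder by
a concentration inequality after tilting, as in Step~5, follows
\citet{chenshao} and \citet{shaozhou}.

\end{document}
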